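# Set-Driven and Conservative Learning of Recursive Languages by Enumeration

Claude

*Autonomous unpublished manuscript*

Key words: inductive inference, indexed families, set-driven learning, conservative learning

## Abstract

Lange and Zeugmann proved that, with class-comprising hypothesis spaces, set-driven learners and conservative learners infer the same indexed families from positive data. They also showed that one learner can have both properties and identify every language of its own hypothesis space.

We give a short, self-contained proof of these results. It uses one fixed rule: *choose the least $i$ such that the $i$th language contains the data and all its members up to $i$ have appeared*. A single chain of inclusions shows that this rule is conservative. The given learner serves only to write down a list of languages on which the rule succeeds. The proof needs no normal form, no intermediate learner, and no distinction between finite and infinite targets.

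## 1. Introduction

A learner who sees only correct sentences of a language is never told that a guess is too large. Gold's [6] model of learning in the limit makes this difficulty precise. An *inductive inference machine* (abbr. IIM) reads a *text*, i.e., a listing of the target language, and its guesses must settle on a correct description. We consider targets drawn from an *indexed family*, a sequence of nonempty languages with uniformly decidable membership. Learning is *class-comprising*, so the hypothesis space may also contain languages outside the family.

Two restrictions on IIMs concern us. A *set-driven* IIM ignores the order and multiplicity of its data (cf. Wexler and Culicover [12]). A *conservative* IIM keeps each guess until the data refute it (cf. Angluin [1]). Each restriction costs learning power (cf. Schäfer-Richter [11], Fulk [5], Angluin [1]). The central result of Lange and Zeugmann [10] is that, for indexed families, the two costs coincide and are paid only once. This result consists of their Theorems 6 and 8 and their Corollary 7. We prove all three.

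The original proof starts from a characterization of conservative learning by finite *tell-tale* sets, quoted from [9]. It enlarges the tell-tales, builds a learner that depends only on the range and length of its input, and converts that learner into a set-driven one. The converse uses a consistent normal form, an inductively defined hypothesis space, and another learner.

For recursively enumerable hypotheses, Kinber and Stephan [7] showed that set-driven learners can be made conservative (cf. also Kötzing and Palenta [8]). The closest later work on indexed families that we know is Berger et al. [2], which also proceeds by transforming learners. One transformation achieves set-drivenness by sorting the input and adding finite hypotheses, with separate arguments for finite and infinite targets. Another removes overgeneralization by a forward search, in the manner of Doskoč and Kötzing [4]. Conservativeness then takes a further step.

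Our simplification comes from two choices. First, the tell-tale of the $i$th hypothesis is just its set of members up to $i$. Such tell-tales need no enlargement to make the search for the least suitable index conservative. Second, the finite sets take part in that same search. The search therefore always ends, and it needs neither a bound nor a fallback.

The other ingredients are borrowed. Searching for a least index is Gold's [6] identification by enumeration, and putting the work into the numbering follows Wiehagen [13]. Tell-tales are due to Angluin [1]. Claim 1 below condenses the conservativeness argument of [10, Lemma 2], and finite hypotheses are already added in [10, Lemma 3]. Our Lemma 2 uses the locking argument of Blum and Blum [3] and the forward-search test of [2], applied here to the languages of the family rather than to the learner's guesses. Everything we use is proved below.

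## 2. Preliminaries

We identify strings with the numbers in $\mathbb{N}=\{0,1,2,\dots\}$ through the length-lexicographic order. For $X\subseteq\mathbb{N}$ and $n\in\mathbb{N}$, put

$$X[n]=\{x\in X\mid x\le n\}.$$

Let $F_n$ be the set of positions, counted from $0$, of the ones in the binary expansion of $n+1$. Then $F_0,F_1,\dots$ lists all nonempty finite sets, and $F_n\subseteq\{0,\dots,n\}$.

A ***numbering*** is a sequence $(H_i)_{i\in\mathbb{N}}$ of subsets of $\mathbb{N}$ such that "$x\in H_i$" is decidable uniformly in $x$ and $i$. Decision procedures can be effectively turned into grammars, so we use numberings as hypothesis spaces. An ***indexed family*** is a numbering $\mathcal{L}=(L_k)_{k\in\mathbb{N}}$ of nonempty sets. We write $L\in\mathcal{L}$ if $L=L_k$ for some $k$.

A ***text*** for $L$ is an infinite sequence whose set of entries is $L$. The set of entries of a finite sequence $\sigma$ is denoted by $\sigma^+$. An ***IIM*** is an algorithm that reads a text entry by entry and may output an index before asking for the next entry. By $M(\sigma)$ we denote the last index that $M$ outputs while processing the nonempty sequence $\sigma$, with $M(\sigma)={?}$ if there is none. An IIM for $\mathcal{L}$ must finish processing $\sigma$ whenever $\sigma^+$ lies in a language of $\mathcal{L}$. We assume nothing about other inputs.

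When $M$ and its hypothesis space $\mathcal{G}=(G_j)_{j\in\mathbb{N}}$ are fixed, we write

$$g(\sigma)=G_{M(\sigma)}$$

for the language guessed on $\sigma$, where $G_?=\emptyset$.

**Definition 1. (Gold [6])** *$M$ **identifies** $L$ with respect to $\mathcal{G}$ if, along every text for $L$, the value $M(\sigma)$ is eventually a fixed index $j$ with $G_j=L$. It identifies $\mathcal{L}$ if it identifies each $L\in\mathcal{L}$.*

**Definition 2. (Wexler and Culicover [12])** *$M$ is **set-driven** on $\mathcal{L}$ if $\sigma^+=\tau^+$ implies $M(\sigma)=M(\tau)$ for all initial segments $\sigma,\tau$ of texts for languages of $\mathcal{L}$.*

**Definition 3. (Angluin [1])** *$M$ is **conservative** on $\mathcal{L}$ if, on texts for languages of $\mathcal{L}$, it abandons a guess $j$ only when the data read so far are not contained in $G_j$.*

As in [10], *s-CLIM* is the collection of indexed families that some set-driven IIM identifies with respect to some hypothesis space. *CCONSERVATIVE* is defined likewise with conservative IIMs, and *s-CCONSERVATIVE* with IIMs having both properties.

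The proof is organized around the following notion.

**Definition 4.** *Let $(H_i)_{i\in\mathbb{N}}$ be a numbering. An index $i$ **fits** a set $X$ if*

$$H_i[i]\subseteq X\subseteq H_i .$$

*The numbering is **safe** for $\mathcal{L}$ if, for every $L\in\mathcal{L}$,*

(a) *$H_i=L$ for some $i$, and*

(b) *$H_i=L$ for every $i$ that fits $L$.*

## 3. Learning with Safe Numberings

In this section we show that either kind of learner yields a safe numbering, and that a safe numbering yields a learner with all the desired properties.

**Theorem 1.** *For every indexed family $\mathcal{L}$ the following are equivalent.*

(1) $\mathcal{L}\in$ *CCONSERVATIVE.*

(2) $\mathcal{L}\in$ *s-CLIM.*

(3) *Some numbering is safe for $\mathcal{L}$.*

(4) *There are an indexed family $\mathcal{K}$ containing every language of $\mathcal{L}$ and an IIM that identifies $\mathcal{K}$ with respect to $\mathcal{K}$ and is set-driven and conservative on all texts.*

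*Proof.* Clearly (4) implies both (1) and (2). Three lemmas supply the remaining implications.

**Lemma 1.** *Assertion (1) implies Assertion (3).*

Let $M$ identify $\mathcal{L}$ conservatively. Effectively list the nonempty finite sequences whose entries all lie in one language of $\mathcal{L}$ as $\sigma_0,\sigma_1,\dots$, each infinitely often. Define a numbering by

$$H_i=\begin{cases} g(\sigma_i), & \text{if } \sigma_i^+\subseteq g(\sigma_i)[i],\\ \emptyset, & \text{otherwise.}\end{cases}$$

Let $L\in\mathcal{L}$.

(a) Some $\sigma$ with $\sigma^+\subseteq L$ has $g(\sigma)=L$. Any $i\ge\max\sigma^+$ with $\sigma_i=\sigma$ gives $H_i=L$.

(b) Let $i$ fit $L$. Then $H_i\neq\emptyset$, so $\sigma_i^+\subseteq H_i[i]\subseteq L\subseteq H_i=g(\sigma_i)$. Thus $\sigma_i$ extends to a text for $L$, and this text never refutes the guess $M(\sigma_i)$. Hence $M$ keeps that guess forever, and $H_i=L$. This proves Lemma 1.

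**Lemma 2.** *Assertion (2) implies Assertion (3).*

Let $M$ be set-driven and identify $\mathcal{L}$. In this lemma $D$ ranges over the nonempty finite subsets of languages of $\mathcal{L}$, and $g(D)$ denotes the common value of $g(\sigma)$ for $\sigma^+=D$. Effectively list the languages of $\mathcal{L}$ as $A_0,A_1,\dots$, each infinitely often. Put

$$H_i=A_i[i]\;\cup\;\{x\in A_i\mid A_i[x]\subseteq g(D)\text{ for all } D \text{ with } A_i[i]\subseteq D\subseteq A_i[x]\}.$$

Deciding whether $x\in H_i$ takes finitely many runs of $M$, all on subsets of $A_i$. So this is a numbering. Let $L\in\mathcal{L}$.

(a) There is an $n$ such that $g(D)=L$ whenever $L[n]\subseteq D\subseteq L$. Otherwise we could choose a chain $D_0\subseteq D_1\subseteq\cdots$ with union $L$ and $g(D_m)\ne L$ for all $m$. Listing all of $D_0$, then all of $D_1$, and so on, would give a text for $L$ on which $M$ fails. Now any $i\ge n$ with $A_i=L$ gives $H_i=L$.

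(b) Let $i$ fit $L$, so that $A_i[i]\subseteq L\subseteq H_i$. Since $M$ identifies $L$, there is a $D$ with $A_i[i]\subseteq D\subseteq L$ and $g(D)=L$. Let $x\in H_i$. If $x\le i$, then $x\in A_i[i]\subseteq L$. Otherwise $y=\max(D\cup\{x\})$ is a member of $H_i$ greater than $i$, and $D\subseteq A_i[y]$. The definition of $H_i$ then gives $x\in A_i[y]\subseteq g(D)=L$. Hence $H_i=L$. This proves Lemma 2.

**Lemma 3.** *Assertion (3) implies Assertion (4).*

Given a safe numbering, pass to $H_0,F_0,H_1,F_1,\dots$. This numbering is again safe, since raising the index of a language only makes fitting harder, and the index $2n+1$ fits no set but $F_n$. From now on $(H_i)_{i\in\mathbb{N}}$ denotes the new numbering. For every nonempty finite set $D$, let

$$e(D)=\text{the least index that fits } D.$$

Fitting a finite set is decidable and $2n+1$ fits $F_n$, so $e$ is total and computable.

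*Claim 1. If $E$ is finite and $D\subseteq E\subseteq H_{e(D)}$, then $e(E)=e(D)$.*

Let $i=e(D)$ and $j=e(E)$. Since $i$ fits $E$, we have $j\le i$. Therefore

$$H_j[j]\subseteq E[i]\subseteq H_i[i]\subseteq D\subseteq E\subseteq H_j .$$

So $j$ fits $D$, and $j=i$.

*Claim 2. Every $L\in\mathcal{L}$ equals $H_{e(D)}$ for some $D$.*

By (a), $L=H_i$ for some $i$. Choose a nonempty finite $D$ with $L[i]\subseteq D\subseteq L$ that meets every nonempty set $L\setminus H_j$ with $j\le i$. Then $i$ fits $D$, so $e(D)\le i$. By the choice of $D$, the inclusion $D\subseteq H_{e(D)}$ forces $L\subseteq H_{e(D)}$. Thus $e(D)$ fits $L$, and (b) proves the claim.

Now put $K_n=H_{e(F_n)}$. Since $F_n\subseteq K_n$, the sequence $\mathcal{K}=(K_n)_{n\in\mathbb{N}}$ is an indexed family. By Claim 2 it contains every language of $\mathcal{L}$.

**IIM $N$:** "Given $\sigma$, output the least $n$ with $e(F_n)=e(\sigma^+)$, and read on."

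The output of $N$ depends only on $e(\sigma^+)$ and names the language $H_{e(\sigma^+)}$. Hence $N$ is set-driven, and by Claim 1 it is conservative. Finally, all sufficiently long initial segments $\sigma$ of a text for $K_n$ satisfy $F_n\subseteq\sigma^+\subseteq H_{e(F_n)}$. For these, Claim 1 gives $e(\sigma^+)=e(F_n)$. So $N$ converges to an index of $K_n$. This proves Lemma 3 and the theorem. □

The implication from (1) to (4) contains Corollary 7 of [10]. Since (4) places $\mathcal{L}$ in *s-CCONSERVATIVE*, we also obtain Theorems 6 and 8 of that paper.

**Corollary 2. (Lange and Zeugmann [10])** *s-CLIM = s-CCONSERVATIVE = CCONSERVATIVE.*

## 4. Summary

Set-driven and conservative learnability of an indexed family both amount to the existence of a safe numbering, and one enumeration rule does the learning in either case. The following table shows what replaces each part of the original argument.

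| In Lange and Zeugmann [10] | Here |
|---|---|
| Tell-tale characterization quoted from [9] | A list of the learner's guesses (Lemma 1) |
| Enlarged tell-tales and a rearrangement-independent learner (their Lemma 2) | The sets $H_i[i]$ and Claim 1 |
| Simulation on repetition-free texts, with finite and infinite targets treated separately (their Lemma 3) | Finite sets included in the search |
| Consistent normal form, inductively defined hypotheses, and a further learner (their Theorem 8) | One explicit numbering (Lemma 2) |
| Revised hypothesis space and another convergence proof (their Corollary 7) | The definition $K_n=H_{e(F_n)}$ |

Compared with the route of Berger et al. [2], we keep only the forward-search test. The sorting simulation and its case distinction are gone. No learner has to be made conservative afterwards, because Claim 1 holds for every numbering, safe or not.

The proof also shows how little is required of the given learner, which is run only on data from languages of $\mathcal{L}$. Lemma 1 uses only that it guesses each target at some point and never guesses a proper superset of the target. Lemma 2 uses only that it is set-driven and that its guesses are eventually correct, even if their indices keep changing. Thus the same argument covers the target-cautious learners and the set-driven behaviorally correct learners considered in [2].

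Finally, the freedom to add languages to the hypothesis space is essential. For exact and for class-preserving learning, set-driven and conservative inference are incomparable (cf. [10, Corollary 10]). Those settings are not treated here.
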